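# SHARED LOCAL MODELS FOR RATE-OPTIMAL OPTIMIZATION OF SMOOTH QUANTILES OVER AN INTERVAL OF LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize the quantile of a black-box output at every probability level in an interval, using a total of $n$ independent observations in a fixed dimension $d$. We assume that, uniformly in the level, each quantile objective has $p\ge3$ bounded derivatives and grows quadratically away from its minimizer. Convexity is not required, and the output need not have a density. Our algorithm has mean absolute error, integrated over the levels, of order $n^{-(p-1)/(2p+D)}$ with $D=\min\{d,p/(p-1)\}$, and we prove a matching minimax lower bound. For $p=3$ and $d\ge2$ the rate is $n^{-4/15}$. When the distribution function is thrice continuously differentiable with positive density and the objectives are strongly convex, Song, Hu, and Fu (2023) obtained a rate close to $n^{-2/7}$ for one level. In that setting our algorithm attains $n^{-1/3}$ for one level and $n^{-2/7}$ for all levels of a compact interval at once, and the latter rate is also minimax optimal.

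## 1 INTRODUCTION

Let $Y(\theta)$ be the random output of a simulation model run at a decision vector $\theta\in\Theta\subset\Re^d$, and let $F(\cdot;\theta)$ be its cumulative distribution function (c.d.f.). For a probability level $\varphi\in(0,1)$, quantile optimization asks for

$$\theta^*(\varphi)\in\arg\min_{\theta\in\Theta}q(\theta;\varphi),\qquad q(\theta;\varphi)=\inf\{y:F(y;\theta)\ge\varphi\}.\tag{1}$$

In the black-box setting, the only information comes from $n$ observations of the output at adaptively chosen points. The level expresses an attitude to risk, and one often wants to see how the best decision varies with it before committing to a value. We therefore solve (1) for all levels in a set $\Phi$, and call $\theta^*(\cdot)$ the *solution path*. The usual problem is the case in which $\Phi$ is a single level.

Methods for a single level include the quasi-gradient algorithm of Kibzun and Matveev (2012), the tree search of Torossian et al. (2019), and the stochastic approximation procedures of Hu et al. (2022) and Hu et al. (2025). Jiang et al. (2025) track many quantiles, but they optimize one distortion risk measure and use score functions. Our starting point is the QO-TSP algorithm of Song et al. (2023). Their Theorem 2 gives a mean absolute error (MAE) of order arbitrarily close to $n^{-2/7}$ at one level. It assumes a thrice differentiable c.d.f., a density bounded above and away from zero, strong convexity, and an interior optimum.

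For mean objectives with $p$ derivatives, the optimal rate $n^{-(p-1)/(2p)}$ is classical (Polyak and Tsybakov 1990); Akhavan et al. (2024) and Zhang et al. (2026) determine the dependence on $d$. Local polynomial quantile regression treats a range of levels together (Guerre and Sabbah 2012). However, it needs a smooth positive density, and its nonadaptive design gives the exponent $(p-1)/(2p+d)$ for gradients. Dong et al. (2024) learn solution paths from stochastic gradients, which are unavailable here. We know of no earlier minimax result for the solution path of (1).

We propose a different algorithm, quantile optimization via shared local models (QO-SLM), which strengthens the guarantee of Song et al. (2023) in two directions. It covers a continuum of levels in one run, and it dispenses with the conditions on the c.d.f. and the density. Our standing assumptions are smoothness of $q(\cdot;\varphi)$ (C1) and quadratic growth (C2), uniformly in the level. Bounds at a prescribed level also use a Lipschitz condition on $q(\theta;\cdot)$ (C3), which is weaker than a density lower bound. Table 1 lists the results for $p=3$.

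Table 1: Rates of QO-SLM for $p=3$ and fixed $d$. Lower bounds are for $\Theta$ a ball, a compact interval of levels, and suitable constants in C1–C3.

| Levels solved | Conditions beyond C1–C2 | Error | Upper bound | Lower bound |
|---|---|---|---|---|
| Interval, $d\ge2$ | none | integrated MAE | $n^{-4/15}$ | $n^{-4/15}$ |
| Interval, $d\ge2$ | C3 | MAE at the worst level | $n^{-4/15}$ | $n^{-4/15}$ |
| Interval | C3, Lipschitz path | MAE at the worst level | $n^{-2/7}$ | $n^{-2/7}$ |
| One | C3 | MAE | $n^{-1/3}$ | classical |
| One | none, with C1–C2 on an interval | MAE, for almost every level | $n^{-1/3}\ln^2n$ | – |

The upper bounds rest on two consequences of the monotonicity of $q(\theta;\varphi)$ in $\varphi$. Under C1–C2, the solution path can be covered by $O(r^{-p/(p-1)})$ balls of radius $r$ in every dimension. Moreover, on average over the levels, sample quantiles near the path are as useful as they would be with a positive density. These two facts and the matching lower bounds are the main new ingredients.

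Several tools are borrowed. Zooming in on one optimum with local polynomials follows Belitser et al. (2012); see also Wang et al. (2018). Minimizing an interpolant over a trust region is standard (Conn et al. 2009). Our lower bound combines Assouad's method (Tsybakov 2009) with a construction in the spirit of Whitney (1934).

Section 2 describes QO-SLM. Section 3 proves the upper and lower bounds, Section 4 illustrates the assumptions, and Section 5 discusses limitations.

## 2 A QUANTILE OPTIMIZATION ALGORITHM BASED ON SHARED LOCAL MODELS

Let $\Theta$ be compact and convex, let $p\ge3$ be an integer, and let $\Phi\subset(0,1)$ be an interval or a finite set. As with symmetric finite differences, the model may be run in a neighborhood $\mathscr N=\{x:\operatorname{dist}(x,\Theta)<r_0\}$. Given the past, an observation at $x$ has c.d.f. $F(\cdot;x)$; common random numbers are not used. We write $B(x,r)$ for a closed Euclidean ball.

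One sample at $x$ estimates all quantiles at $x$. Let $\hat F$ be the empirical c.d.f. of $m$ observations. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that, for every distribution,

$$P\Big(\sup_y|\hat F(y;x)-F(y;x)|>\epsilon\Big)\le2e^{-2m\epsilon^2}.\tag{2}$$

Define $q(x;t)$ by (1) for all real $t$, allowing the values $\pm\infty$, and define $\hat q(x;t)$ from $\hat F$ in the same way. Whenever the supremum in (2) is at most $\epsilon$, these definitions give

$$q(x;t-\epsilon)\le\hat q(x;t)\le q(x;t+\epsilon)\quad\text{for all }t\in\Re.\tag{3}$$

To let different levels share samples, we place the design points on a lattice. For $h>0$, the *stencil* at $\theta$ is

$$T_h(\theta)=\big\{h(\lfloor\theta/h\rfloor+k):\ k\in\{0,1,\dots\}^d,\ k_1+\dots+k_d\le p-1\big\},$$

where the floor is taken componentwise. Its points lie within $(K-1)h$ of $\theta$, where $K=\sqrt d+p$. Any values on a stencil have a unique polynomial interpolant of degree at most $p-1$. Indeed, in lattice coordinates the basis $\prod_i\binom{x_i}{k_i}$ has a triangular matrix of values with unit diagonal.

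Let $P_\varphi$ interpolate $\hat q(\cdot;\varphi)$ on $T_h(\theta)$. The *update of $\theta$ at scale $h$* for level $\varphi$ is

$$\theta^+\in\arg\min\{P_\varphi(x):x\in\Theta\cap B(\theta,h)\}.\tag{4}$$

The algorithm runs in $S+2$ rounds, where $S=\lceil\log_{3/2}(8d)\rceil$. Each round has budget $n'=\lfloor n/(S+2)\rfloor$. To *sample* a finite set $X$ means to take $m=\lfloor n'/|X|\rfloor$ fresh observations at each of its points and to set $\epsilon=\sqrt{(\ln n)/m}$. For $T\subset X$ we then compute the width

$$\hat w(T;\varphi)=\sum_{x\in T}\big[\hat q(x;\varphi+\epsilon)-\hat q(x;\varphi-\epsilon)\big].$$

A large width signals a level that is hard to resolve, for example one near a gap in the support. We stop refining such a level, so that its errors cannot draw later samples away from the path. The scales are

$$h_{S+1}=n^{-1/(2p)},\qquad h_s=h_{s+1}^{2/3}\ \ (s=S,\dots,1),\qquad\eta=h_1^3,\qquad\mathscr H=\{2^jh_{S+1}:j=0,1,\dots\}.$$

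**QO-SLM**

*Step 0*: Sample a fixed maximal $\eta$-separated subset $X_0$ of $\Theta$. For $\varphi\in\Phi$, let $\theta_1(\varphi)$ minimize $\hat q(\cdot;\varphi)$ over $X_0$. Set $\Phi_1=\{\varphi\in\Phi:\hat w(X_0;\varphi)\le\eta\}$.

*Step 1*: For $s=1,\dots,S$, sample $X_s=\bigcup_{\varphi\in\Phi_s}T_{h_s}(\theta_s(\varphi))$. For each $\varphi\in\Phi_s$, let $\theta_{s+1}(\varphi)$ be the update of $\theta_s(\varphi)$ at scale $h_s$. Set

$$\Phi_{s+1}=\{\varphi\in\Phi_s:\hat w(T_{h_s}(\theta_s(\varphi));\varphi)\le h_s^3\}.$$

*Step 2*: Put $X(h)=\bigcup_{\varphi\in\Phi_{S+1}}T_h(\theta_{S+1}(\varphi))$. Let $c$ be the smallest $h\in\mathscr H$ with $|X(h)|\le nh^{2p}$. Sample $X(c)$, and update $\theta_{S+1}(\varphi)$ at scale $c$ for each $\varphi\in\Phi_{S+1}$.

The output $\hat\theta(\varphi)$ is the last estimate computed for level $\varphi$. Ties are broken lexicographically. The algorithm stops early if a design is empty, has more than $n'$ points, or leaves $\mathscr N$.

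Sample quantiles are step functions of the level, so each round has only finitely many distinct updates. The algorithm has no step-sizes and uses none of the constants in the assumptions below.

## 3 CONVERGENCE PROPERTIES OF QO-SLM

Write $R_n(\varphi)=E\|\hat\theta(\varphi)-\theta^*(\varphi)\|$ and $Q(\varphi)=q(\theta^*(\varphi);\varphi)$. Each condition below concerns a level $\varphi$. It holds *on a set* if it holds at each level of that set with the same positive constants.

***C1.*** *The function $q(\cdot;\varphi)$ is $p$ times continuously differentiable on $\mathscr N$, and its partial derivatives of orders $0,\dots,p$ are bounded by $L$.*

***C2.*** *For all $\theta\in\Theta$, $\ q(\theta;\varphi)-Q(\varphi)\ge\frac\rho2\|\theta-\theta^*(\varphi)\|^2$.*

***C3.*** *For all $x\in\mathscr N$ and $0<\epsilon\le\delta$, $\ q(x;\varphi+\epsilon)-q(x;\varphi-\epsilon)\le\sigma\epsilon$.*

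C1–C2 allow discrete or singular outputs, non-global local minima, boundary optima, and jumps in the solution path. C3 is used only where stated.

We call a problem *regular* on a compact interval $\Phi$, possibly a single level, if the following hold at each $(\theta,\varphi)\in\Theta\times\Phi$:

- $F$ is jointly $C^p$ near $(q(\theta;\varphi),\theta)$;
- the density is positive at that point;
- $\nabla_\theta^2q(\theta;\varphi)$ is positive definite.

For $p=3$ and one level, regularity follows from conditions A1, B1 and B2 of Song et al. (2023), when the last two, which they state along the iterates, are taken to hold throughout $\Theta$. Section 4 shows that regular problems satisfy C1–C3 and have Lipschitz solution paths.

In Sections 3.1 and 3.2, $C$ denotes a positive constant that may change between occurrences. It depends only on $d,p,\Theta,r_0,L,\rho$, and also on $\sigma,\delta$ when C3 is used. The same is true of the threshold meant by "large $n$". Put $A=K+\sqrt{2/\rho}$, and call $h$ *small* if $h\le1$ and $Ah<r_0$.

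### 3.1 Structure of the Solution Path

We begin with a standard interpolation bound.

**Lemma 1** Let $\theta\in\Theta$ and let $h$ be small. Suppose $g\in C^p(\mathscr N)$ has $p$th-order partial derivatives bounded by $2L$, and $P$ is a polynomial of degree at most $p-1$. Then, for a constant $C_1$ depending only on $d,p,L,A$,

$$\sup_{B(\theta,Ah)}\|\nabla g-\nabla P\|\le C_1\Big(h^{p-1}+h^{-1}\sum_{x\in T_h(\theta)}|g(x)-P(x)|\Big).$$

*Proof.* Let $P_0$ be the Taylor polynomial of $g$ at $\theta$ of degree $p-1$. On $B(\theta,Ah)$, which contains the stencil, $|g-P_0|\le Ch^p$ and $\|\nabla g-\nabla P_0\|\le Ch^{p-1}$. Expand $P_0-P=\sum_x(P_0(x)-P(x))\lambda_x$ in the Lagrange basis $\{\lambda_x\}$ of the stencil. By translation and scaling, $\|\nabla\lambda_x\|\le C/h$ on the ball. The triangle inequality gives the claim. ∎

This controls the update (4). Suppose C1–C2 hold at $\varphi$, $h$ is small, and $\theta^*=\theta^*(\varphi)$ lies in $B(\theta,h)$. Put $g=q(\cdot;\varphi)$. Since $P_\varphi(\theta^+)\le P_\varphi(\theta^*)$,

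$$\tfrac\rho2\|\theta^+-\theta^*\|^2\le(g-P_\varphi)(\theta^+)-(g-P_\varphi)(\theta^*)\le\|\theta^+-\theta^*\|\sup_{B(\theta,h)}\|\nabla g-\nabla P_\varphi\|.$$

We also have $\|\theta^+-\theta^*\|\le2h$. Lemma 1 therefore yields

$$\|\theta^+-\theta^*\|\le Ch^{p-1}+\frac Ch\min\Big\{h^2,\sum_{x\in T_h(\theta)}|\hat q(x;\varphi)-q(x;\varphi)|\Big\}.\tag{5}$$

In this situation $T_h(\theta)$ is contained in the nonrandom set

$$\Lambda_h(\varphi)=h\mathbb Z^d\cap B(\theta^*(\varphi),Kh).$$

Next, compare two levels $\varphi<\varphi'$ that satisfy C2, with minimizers $\theta$ and $\theta'$. The function $g=q(\cdot;\varphi')-q(\cdot;\varphi)$ is nonnegative on all of $\mathscr N$. Applying C2 at $\varphi$ gives the first inequality below, and adding C2 at the two levels gives the second:

$$g(\theta')+\tfrac\rho2\|\theta'-\theta\|^2\le Q(\varphi')-Q(\varphi),\tag{6}$$

$$\rho\|\theta'-\theta\|^2\le g(\theta)-g(\theta').\tag{7}$$

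By (6), $Q$ is nondecreasing and $\theta^*(\cdot)$ is continuous outside a countable set. In particular, the path is measurable.

The *blocks at scale $h$* are the nonempty sets $\{\varphi\in\Phi:ih^2\le Q(\varphi)<(i+1)h^2\}$, $i\in\mathbb Z$. Each is the intersection of $\Phi$ with an interval. For a block $\mathscr B$, put $\Lambda(\mathscr B)=\bigcup_{\varphi\in\mathscr B}\Lambda_h(\varphi)$.

**Lemma 2** Let C1–C2 hold on $\Phi$ and let $h$ be small. There are at most $Ch^{-2}$ blocks. Each block $\mathscr B$ has $|\Lambda(\mathscr B)|\le C$, and for $\varphi<\varphi'$ in $\mathscr B$ and $x\in\Lambda(\mathscr B)$,

$$\|\theta^*(\varphi')-\theta^*(\varphi)\|\le\sqrt{2/\rho}\,h,\qquad0\le q(x;\varphi')-q(x;\varphi)\le Ch^2.$$

*Proof.* The number of blocks is bounded using $|Q|\le L$. Within a block the right side of (6) is at most $h^2$. This gives the distance bound and $g(\theta')\le h^2$. It follows that $\Lambda(\mathscr B)$ lies within $Ah$ of the minimizer of any level in $\mathscr B$, so it has at most $C$ points.

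For $x\in\Lambda(\mathscr B)$, the reflected point $2\theta'-x$ lies in $\mathscr N$. Nonnegativity and Taylor's theorem give

$$g(x)\le g(x)+g(2\theta'-x)\le2g(\theta')+C\|x-\theta'\|^2\le Ch^2.\qquad∎$$

The last step is the familiar observation on nonnegative smooth functions behind the inequality of Glaeser (1963).

Let $N(r)$ be the least number of balls of radius $r$ that cover $\{\theta^*(\varphi):\varphi\in\Phi\}$. Lemma 2 already gives $N(r)\le Cr^{-2}$. Higher smoothness lowers the exponent.

**Lemma 3** If C1–C2 hold on $\Phi$, then $N(r)\le Cr^{-D}$ for $0<r\le1$, where $D=\min\{d,p/(p-1)\}$.

*Proof.* The bound $Cr^{-d}$ holds because $\Theta$ is bounded. For the other bound, define $h$ by $C_1h^{p-1}=\rho r/2$. Since $N$ is nonincreasing, it suffices to treat those $r$ for which $h$ is small.

Choose levels $\varphi_1<\dots<\varphi_M$ whose minimizers form a maximal $r$-separated subset of the path. Then $N(r)\le M$. Suppose $\varphi_k$ and $\varphi_{k+1}$ lie in the same block $\mathscr B$, and let $g_k=q(\cdot;\varphi_{k+1})-q(\cdot;\varphi_k)\ge0$. By (7) and Lemma 1 with $P=0$,

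$$\rho r\le\sup_{B(\theta^*(\varphi_k),Ah)}\|\nabla g_k\|\le C_1\Big(h^{p-1}+h^{-1}\sum_{x\in\Lambda(\mathscr B)}g_k(x)\Big).$$

Hence $\sum_{x\in\Lambda(\mathscr B)}g_k(x)\ge h^p$. Over the consecutive pairs in $\mathscr B$ these sums telescope, and by Lemma 2 their total is at most $Ch^2$. So each block contains at most $1+Ch^{2-p}$ of the chosen levels. It follows that $M\le Ch^{-p}\le Cr^{-p/(p-1)}$. ∎

We now turn to the sampling error. Define the true width and two truncated versions of it:

$$w(T;\varphi,\epsilon)=\sum_{x\in T}\big[q(x;\varphi+\epsilon)-q(x;\varphi-\epsilon)\big],$$

$$W_h(\varphi,\epsilon)=\min\{h^2,w(\Lambda_h(\varphi);\varphi,\epsilon)\},\qquad V(\varphi,\epsilon)=\min\{1,w(X_0;\varphi,\epsilon)\}.$$

Part (b) of the next lemma replaces the density condition. Its constant does not depend on $h$, even though the points $\Lambda_h(\varphi)$ move with the level.

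**Lemma 4** Let $h$ be small and $\epsilon>0$.

(a) If C1–C3 hold at $\varphi$, then $W_h(\varphi,\epsilon)\le C\epsilon$ and $V(\varphi,\epsilon)\le C\eta^{-d}\epsilon$.

(b) If C1–C2 hold on an interval $J$, then $\int_JW_h(\varphi,\epsilon)\,d\varphi\le C\epsilon$ and $\int_JV(\varphi,\epsilon)\,d\varphi\le C\eta^{-d}\epsilon$.

*Proof.* We have $|\Lambda_h(\varphi)|\le C$ and $|X_0|\le C\eta^{-d}$. Part (a) follows from C3 when $\epsilon\le\delta$. When $\epsilon>\delta$, both $W_h$ and $V$ are at most $1\le\epsilon/\delta$.

For (b), let $v$ be bounded and nondecreasing on $(b,b')$, with $b'-b>2\epsilon$. Then

$$\int_{b+\epsilon}^{b'-\epsilon}[v(\varphi+\epsilon)-v(\varphi-\epsilon)]\,d\varphi=\int_{b'-2\epsilon}^{b'}v-\int_b^{b+2\epsilon}v\le2\epsilon(\sup v-\inf v).\tag{8}$$

Divide $J$ into blocks at scale $h$, and fix a block $\mathscr B$. The levels within $\epsilon$ of its endpoints contribute at most $2\epsilon h^2$ to the integral of $W_h$. For the remaining levels, bound $W_h$ by $w(\Lambda(\mathscr B);\varphi,\epsilon)$ and apply (8) to $q(x;\cdot)$ for each $x\in\Lambda(\mathscr B)$. By Lemma 2, these levels contribute at most $C\epsilon h^2$. Summing over at most $Ch^{-2}$ blocks proves the first bound.

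The same argument on $J$ itself, where $q(x;\cdot)$ varies by at most $2L$, gives $\int_JV\le2\epsilon+4L|X_0|\epsilon$. ∎

### 3.2 Rate of Convergence

Balancing the two terms in (5) takes about $h^{-2p}$ observations per stencil, and the path needs about $N(h)$ stencils. This suggests the scale

$$c_n=\min\{h\in\mathscr H:N(h)\le nh^{2p}\}.$$

QO-SLM attains the corresponding error without knowing $N$.

**Theorem 1** Let C1–C2 hold on $\Phi$, and let $n$ be large.

(a) If $\Phi$ is an interval, then

$$\int_\Phi R_n(\varphi)\,d\varphi\le Cc_n^{p-1}\le Cn^{-\frac{p-1}{2p+D}},\qquad D=\min\Big\{d,\frac p{p-1}\Big\}.$$

(b) At every $\varphi\in\Phi$ that also satisfies C3, the same bounds hold for $R_n(\varphi)$ itself.

*Proof.* Lemma 3 gives $n^{-1/(2p)}\le c_n\le Cn^{-1/(2p+D)}$, which proves the second inequality in (a). We have $h_s\ge h_S=n^{-1/(3p)}$ for $s\le S$, and $2p+D<3p$. Thus, for large $n$,

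$$h_s\ge c_n\sqrt{\ln n}\quad\text{and}\quad N(h_s)\le N(c_n)\le nc_n^{2p},\qquad s=1,\dots,S.\tag{9}$$

A ball of radius $(K+1)h$ contains at most $C$ points of $h\mathbb Z^d$. Hence, for every $h>0$,

$$\Big|\bigcup_{\varphi\in\Phi}\Lambda_h(\varphi)\Big|\le CN(h).\tag{10}$$

Let $\mathscr E$ be the event that, at every point sampled in Steps 0 and 1, the supremum in (2) is at most the $\epsilon$ of that round. Applying (2) conditionally on earlier rounds gives $P(\mathscr E^c)\le(S+1)n'\cdot2n^{-2}\le2/n$. So $\mathscr E^c$ contributes at most $C/n\le Cc_n^{p-1}$ to $R_n(\varphi)$.

We now work on $\mathscr E$. By (3) with $t=\varphi\pm\epsilon$, every subset $T$ of one of these designs satisfies

$$\sum_{x\in T}|\hat q(x;\varphi)-q(x;\varphi)|\le\hat w(T;\varphi)\le w(T;\varphi,2\epsilon).\tag{11}$$

We prove by induction that

$$\|\theta_s(\varphi)-\theta^*(\varphi)\|\le h_s\quad\text{for all }\varphi\in\Phi_s,\quad s=1,\dots,S+1.\tag{12}$$

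Along the way, we bound the error of each level when it is dropped. If some $\Phi_s$ is empty, these bounds already cover all levels.

*Step 0.* Since $(2/3)^S\le1/(8d)$, we have $\eta\ge n^{-3/(16pd)}$. The round is therefore feasible, and its nonrandom tolerance satisfies $\epsilon_0\le C\sqrt{\eta^{-d}(\ln n)/n}$.

If $\varphi\in\Phi_1$, then $|\hat q(\cdot;\varphi)-q(\cdot;\varphi)|\le\eta$ on $X_0$ by (11). Some point of $X_0$ is within $\eta$ of $\theta^*(\varphi)$, so $q(\theta_1(\varphi);\varphi)\le Q(\varphi)+C\eta$. By C2 the error is at most $Ch_1^{3/2}\le h_1$, which is (12) for $s=1$.

If $\varphi\notin\Phi_1$, then $V(\varphi,2\epsilon_0)\ge\eta$ by (11). As $\Theta$ is bounded, the final error is at most $CV(\varphi,2\epsilon_0)/\eta$.

*Step 1.* Assume (12) for some $s\le S$. Then $T_{h_s}(\theta_s(\varphi))\subset\Lambda_{h_s}(\varphi)\subset\mathscr N$ for $\varphi\in\Phi_s$. By (9) and (10), $|X_s|\le Cnc_n^{2p}=o(n)$. The round is feasible, and its tolerance is at most the nonrandom number $\bar\epsilon=Cc_n^p\sqrt{\ln n}$.

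If $\varphi\in\Phi_{s+1}$, then (5) and (11) bound the new error by $Ch_s^2\le h_s^{3/2}=h_{s+1}$. This completes the induction.

If $\varphi\in\Phi_s\setminus\Phi_{s+1}$, then (11) gives $W_{h_s}(\varphi,2\bar\epsilon)\ge h_s^3\ge h_s^p$. By (5) and (11), the final error is at most $CW_{h_s}(\varphi,2\bar\epsilon)/h_s$.

*Step 2.* Every $h\in\mathscr H$ is at least $h_{S+1}$, so (10) and (12) give $|X(h)|\le CN(h)$. For $h=2^jc_n$ with $2^{2pj}\ge C$, this is at most $Cnc_n^{2p}\le nh^{2p}$. The selected scale therefore satisfies $c\le\bar c:=Cc_n$. The round is feasible, and each point receives $m\ge c^{-2p}/C$ observations.

Condition on the earlier rounds, which determine $\mathscr E$, $c$ and the design. Fix $\varphi\in\Phi_{S+1}$. Let $k^*$ be the least positive integer such that the supremum in (2) is at most $k^*c^p$ throughout the stencil of $\varphi$. By (2), the conditional probability that $k^*=k$ is at most $Ce^{-(k-1)^2/C}$. By (3) and (5), the final error is at most $Cc^{p-1}+CW_c(\varphi,k^*c^p)/c$.

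*Conclusion.* We add the bounds for all cases and sum over the possible values of $c$. For every $\varphi\in\Phi$, this gives

$$R_n(\varphi)\le C\Big[c_n^{p-1}+\frac{V(\varphi,2\epsilon_0)}\eta+\sum_{s=1}^S\frac{W_{h_s}(\varphi,2\bar\epsilon)}{h_s}+\sum_{h\in\mathscr H,\,h\le\bar c}\ \sum_{k\ge1}e^{-(k-1)^2/C}\,\frac{W_h(\varphi,kh^p)}h\Big].\tag{13}$$

For part (a), integrate (13) and apply Lemma 4(b). For part (b), apply Lemma 4(a). In both cases the last three terms are bounded, up to constants, by

$$\eta^{-1-d}\epsilon_0\le Cn^{\frac{15}{32p}}\sqrt{\frac{\ln n}n}\le Cn^{-\frac{p-1}{2p}},\qquad\sum_{s=1}^S\frac{\bar\epsilon}{h_s}\le Cc_n^{p-1},\qquad\sum_{h\in\mathscr H,\,h\le\bar c}h^{p-1}\le Cc_n^{p-1}.$$

The middle bound uses (9), and the last sum is geometric. Since $n^{-(p-1)/(2p)}\le c_n^{p-1}$, the proof is complete. ∎

Smaller paths give faster rates.

**Corollary 1** The following hold for large $n$.

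(a) If C1–C3 hold on an interval $\Phi$ and the solution path is $L$-Lipschitz, then $\sup_{\varphi\in\Phi}R_n(\varphi)\le Cn^{-(p-1)/(2p+1)}$.

(b) If $\Phi=\{\varphi\}$ and C1–C3 hold at $\varphi$, then $R_n(\varphi)\le Cn^{-(p-1)/(2p)}$.

(c) Let only C1–C2 hold, on an interval $J$. Write $R_n^\circ(\varphi)$ for the MAE of a run with $\Phi=\{\varphi\}$. Then $\int_JR_n^\circ(\varphi)\,d\varphi\le Cn^{-(p-1)/(2p)}$. If the budget is rounded down to a power of two, the MAE is $O(n^{-(p-1)/(2p)}\ln^2n)$ for almost every $\varphi\in J$, with a constant depending on the level and the problem.

*Proof.* In (a), $N(r)\le C/r$ for $r\le1$, so $c_n\le Cn^{-1/(2p+1)}$. In (b), $N\equiv1$ and $c_n=n^{-1/(2p)}$.

In (c), the numbers $c_n,\epsilon_0,\bar\epsilon,\bar c$ in (13) are the same for every singleton. We may therefore integrate (13) over $J$ and use Lemma 4(b) as before. It follows that $\sum_jj^{-2}2^{j(p-1)/(2p)}R_{2^j}^\circ(\varphi)$, summed over large $j$, has a finite integral. Its terms are thus bounded for almost every $\varphi$. ∎

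### 3.3 Lower Bounds

In this subsection $\Theta=B(0,1)$, $r_0=1$, and $\Phi\subset(0,1)$ is a compact interval of positive length. Let $z_\varphi$ be the standard normal $\varphi$-quantile, let $I=\{z_\varphi:\varphi\in\Phi\}$, and let $e_1$ be the first unit vector. Constants $C$ now depend only on $d,p,\Phi$. Fix a smooth map $\chi:\Re^d\to\Re^d$ with $\chi(x)=x$ for $\|x\|\le1$ and $\chi(x)=0$ for $\|x\|\ge2$.

We first construct paths that visit many separated balls. The case $\nu=p/(p-1)$ matches the count in Lemma 3.

**Lemma 5** Let $\nu=1$, or let $\nu=p/(p-1)$ and $d\ge2$. For every sufficiently small $\kappa>0$ there is $\kappa_1>0$ with the following property. For every sufficiently small $c>0$, there are a smooth function $u:\mathscr N\times\Re\to\Re$ and a continuous curve $\gamma:I\to B(0,1/2)$ such that:

(i) for $z\in I$, $\nabla_\theta u(\gamma(z),z)=-\gamma(z)$, and $|\partial_\theta^\alpha u(\cdot,z)|\le C\kappa$ for $|\alpha|\le p$;

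(ii) $|\partial_\theta^\alpha\partial_z^{l+1}u|\le C\kappa c^{-|\alpha|-pl}$ on $\mathscr N\times\Re$ for $l\ge0$ and $|\alpha|+l\le p$;

(iii) there are $M\ge\kappa_1c^{-\nu}$ points $x_i$, at mutual distances at least $4c$, such that each set $I_i=\{z\in I:\|\gamma(z)-x_i\|\le c\}$ has measure at least $\kappa_1/M$.

*Proof.* For $\nu=1$, take $u=-\kappa z\,e_1^T\theta$ and $\gamma(z)=\kappa ze_1$. Parts (i) and (ii) are immediate. Let the $x_i$ be the midpoints of $M=\lfloor\kappa|I|/(4c)\rfloor$ consecutive pieces of $\gamma(I)$ of length $4c$. Then $|I_i|=2c/\kappa$, which gives (iii).

Now let $\nu=p/(p-1)$. Hilbert's curve maps $[0,1]$ onto $[0,1]^2$, is Hölder continuous with exponent $1/2$, and carries the uniform distribution to the uniform distribution (see Sagan 1994 for the curve). Let $H$ be this curve, reparametrized affinely by $I$, extended continuously by constants to $\Re$, and placed in the first two coordinates of $\Re^d$.

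Put $h=c^{1/(p-1)}$ and $\ell=\lfloor\log_4h^{-p}\rfloor$. For $j=0,\dots,\ell$, set

$$t_j=4^{-j},\qquad a_j=2^{\ell-j}c,\qquad b_j=2^{3(\ell-j)/4}h.$$

Since $4^\ell\le h^{-p}$ and $p\ge3$, we have $a_0\le1$, $b_j\ge c$, $t_j\ge c^p$, and

$$\frac{a_j}{b_j}\le h^{7p/8-2}\le1,\qquad a_jb_j^{1-p}\le2^{-(\ell-j)/2},\qquad\frac{a_jb_j}{t_j}\le2^{-(\ell-j)/4}.\tag{14}$$

Let $\Gamma=\kappa a_0H$. Let $\Gamma_j$ be its convolution with a fixed smooth, compactly supported probability density rescaled to width $t_j$. Since $a_0t_j^{1/2}=a_j$, Hölder continuity gives

$$\|\Gamma_j-\Gamma\|\le C\kappa a_j,\qquad\|\Gamma_j^{(l)}\|\le C\kappa a_jt_j^{-l}\quad(1\le l\le p+1).$$

Put $\gamma_0=\Gamma_0$ and $\gamma_j=\Gamma_j-\Gamma_{j-1}$ for $j\ge1$. Then $\|\gamma_j^{(l)}\|\le C\kappa a_jt_j^{-l}$ for $0\le l\le p+1$. Define

$$\gamma=\Gamma_\ell=\sum_{j=0}^\ell\gamma_j,\qquad u=-\sum_{j=0}^\ell u_j,\qquad u_j(\theta,z)=b_j\,\gamma_j(z)^T\chi\Big(\frac{\theta-\Gamma_j(z)}{b_j}\Big).$$

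For small $\kappa$ we have $\|\gamma\|\le1/2$ and $\|\gamma-\Gamma_j\|\le C\kappa a_j<b_j$. Hence $u_j=\gamma_j^T(\theta-\Gamma_j)$ near $\theta=\gamma(z)$. This proves the gradient identity in (i).

Because $a_j\le b_j$, the $l$th derivative in $z$ of the argument of $\chi$ has norm at most $Ct_j^{-l}$ for $1\le l\le p+1$. The chain and product rules then give

$$|\partial_\theta^\alpha\partial_z^lu_j|\le C\kappa\,a_jb_j^{1-|\alpha|}t_j^{-l},\qquad|\alpha|+l\le p+1.$$

For $|\alpha|\le p$ we have $a_jb_j^{1-|\alpha|}\le a_jb_j/t_j+a_jb_j^{1-p}$. Summing over $j$ with (14) finishes (i). Likewise,

$$|\partial_\theta^\alpha\partial_z^{l+1}u_j|\le C\kappa\,(a_jb_j/t_j)\,c^{-|\alpha|-pl},$$

and summing over $j$ proves (ii).

Finally, $\Gamma$ carries the uniform distribution on $I$ to that on a square of side $\kappa2^\ell c$. Let the $x_i$ be the centers of $M=\lfloor\kappa2^\ell/4\rfloor^2$ nonoverlapping subsquares of side $4c$. For small $c$,

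$$M\ge\kappa^24^\ell/64\ge\kappa^2c^{-\nu}/256.$$

Since $\|\gamma-\Gamma\|\le C\kappa c\le c/2$, the set $I_i$ contains every $z\in I$ with $\Gamma(z)\in B(x_i,c/2)$. Therefore $|I_i|\ge\pi|I|/(4\kappa^24^\ell)\ge\pi|I|/(256M)$, which proves (iii). ∎

**Theorem 2** There are positive constants $L,\rho,\sigma,\delta,\kappa_0,n_0$, depending only on $d,p,\Phi$, with the following property. Let $n\ge n_0$, and consider any adaptive, possibly randomized algorithm that returns a measurable path $\hat\theta(\cdot)$ from at most $n$ observations.

(a) Some problem satisfying C1–C3 on $\Phi$, with strongly convex objectives and interior minimizers, has

$$\int_\Phi R_n(\varphi)\,d\varphi\ge\kappa_0n^{-\frac{p-1}{2p+D}}.$$

(b) Some regular problem satisfying C1–C3 on $\Phi$ has

$$\int_\Phi R_n(\varphi)\,d\varphi\ge\kappa_0n^{-\frac{p-1}{2p+1}}.$$

This problem has normal outputs, interior minimizers and an $L$-Lipschitz solution path, and the partial derivatives of $F$ up to order $p$ are bounded by $L$.

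*Proof.* Apply Lemma 5 with $\nu=D$ for (a) and $\nu=1$ for (b). We fix $\kappa$ small first, and then take $c=\kappa_2n^{-1/(2p+\nu)}$ for a small constant $\kappa_2$.

*The problems.* For $\omega\in\{-1,1\}^M$ and a standard normal variable $Z$, define

$$G(\theta,z)=z+\tfrac12\|\theta\|^2+u(\theta,z),\qquad\psi_\omega(\theta)=c^p\sum_{i=1}^M\omega_i\,e_1^T\chi\Big(\frac{\theta-x_i}c\Big),$$

$$Y_\omega(\theta)=G\big(\theta,Z+\psi_\omega(\theta)\big).$$

The summands of $\psi_\omega$ vanish outside disjoint open balls, so $|\partial^\alpha\psi_\omega|\le Cc^{p-|\alpha|}$ for $|\alpha|\le p$. By Lemma 5(ii), $1/2\le\partial_zG\le3/2$. Thus the quantiles are $q_\omega(\theta;\varphi)=G(\theta,z_\varphi+\psi_\omega(\theta))$. Condition C3 follows because $z_\varphi$ is Lipschitz near $\Phi$.

For $z=z_\varphi\in I$, write

$$q_\omega(\theta;\varphi)=G(\theta,z)+\psi_\omega(\theta)+r_\omega(\theta),\qquad r_\omega(\theta)=\psi_\omega(\theta)\int_0^1\partial_zu\big(\theta,z+t\psi_\omega(\theta)\big)\,dt.$$

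The function $x\mapsto c^{-p}\psi_\omega(cx)$ has derivatives of orders $0,\dots,p$ bounded by $C$. By Lemma 5(ii), those of $(x,y)\mapsto(\partial_zu)(cx,z+c^py)$ are bounded by $C\kappa$. The chain and product rules in these variables give

$$|\partial^\alpha r_\omega|\le C\kappa c^{p-|\alpha|},\qquad|\alpha|\le p.\tag{15}$$

Together with Lemma 5(i), this proves C1. It also shows that the Hessian of $q_\omega(\cdot;\varphi)$ differs from the identity by at most $C(\kappa+c)\le1/8$ in operator norm. Hence the objectives are strongly convex, and C2 holds with $\rho=7/8$.

When $\nu=1$, the output is

$$Y_\omega(\theta)=(1-\kappa e_1^T\theta)(Z+\psi_\omega(\theta))+\tfrac12\|\theta\|^2.$$

It is normal, its standard deviation lies in $[1/2,3/2]$, and its mean and standard deviation have uniformly bounded derivatives up to order $p$. This gives regularity and the bounds on $F$. The function $g$ in (7) has gradient $-\kappa(z_{\varphi'}-z_\varphi)e_1$, so the path is Lipschitz.

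*Separation.* Let $\theta_\omega^*$ be the minimizer at level $\varphi$, and let $v=\nabla q_\omega(\gamma(z);\varphi)$. Lemma 5(i) gives $v=\nabla(\psi_\omega+r_\omega)(\gamma(z))$, so $\|v\|\le Cc^{p-1}$. Strong convexity gives $\|\theta_\omega^*-\gamma(z)\|\le\frac87\|v\|$. Thus $\theta^*_\omega$ is interior and the gradient vanishes there. The Hessian bound now yields

$$\|\theta_\omega^*-\gamma(z)+v\|\le\|v\|/7.$$

If $z\in I_i$, then (15) gives $\|v-\omega_ic^{p-1}e_1\|\le c^{p-1}/4$. Consequently,

$$\omega_i\,e_1^T(\gamma(z)-\theta_\omega^*)\ge\big(\tfrac34-\tfrac5{28}\big)c^{p-1}\ge\tfrac12c^{p-1}.$$

Let $\omega^i$ be $\omega$ with its $i$th sign reversed. We conclude that $\|\theta_\omega^*-\theta_{\omega^i}^*\|\ge c^{p-1}$ whenever $z\in I_i$.

*Information.* Let $\mathbb P_\omega$ be the law of the algorithm's random seed and observations, and let $\xi_1,\xi_2,\dots$ be its query points. The map $G(\theta,\cdot)$ is invertible and does not depend on $\omega$. An observation at $\theta$ is therefore equivalent to $Z+\psi_\omega(\theta)$. By the chain rule for the Kullback–Leibler divergence and the disjointness of the balls,

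$$\sum_{i=1}^M\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^i})=\frac12E_\omega\sum_k\sum_{i=1}^M\big(\psi_\omega(\xi_k)-\psi_{\omega^i}(\xi_k)\big)^2\le Cnc^{2p}.$$

Let $\tau_i$ be the average over $\omega$ of the total variation distance $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$. For small $\kappa_2$, the inequalities of Pinsker and Jensen give

$$\frac1M\sum_i\tau_i\le\big(Cnc^{2p+\nu}/\kappa_1\big)^{1/2}\le\frac12.$$

For $z_\varphi\in I_i$, the separation and the triangle inequality imply

$$E_\omega\|\hat\theta(\varphi)-\theta_\omega^*\|+E_{\omega^i}\|\hat\theta(\varphi)-\theta_{\omega^i}^*\|\ge c^{p-1}\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})\big).$$

Average over $\omega$ and integrate in $z$ over the disjoint sets $I_i$. The average integrated error is at least

$$\sum_i\frac{\kappa_1}M\cdot\frac{c^{p-1}}2(1-\tau_i)\ge\frac{\kappa_1c^{p-1}}4.$$

Since $d\varphi/dz$ is bounded below on $I$, some $\omega$ satisfies the asserted bound. ∎

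An integral over $\Phi$ is at most the supremum over $\Phi$. Theorem 2(a) therefore shows that the exponent $(p-1)/(2p+D)$ is optimal in both parts of Theorem 1. In particular, assuming C3 and strong convexity does not improve the minimax rate of the integrated MAE. Theorem 2(b) shows that Corollary 1(a) is optimal.

## 4 EXAMPLES

The following examples are analytical; we report no numerical experiments.

1. *Regular problems.* By the implicit function theorem, $F(y;\theta)=\varphi$ has a local $C^p$ solution near each point of $\Theta\times\Phi$. The density is positive and $F$ is monotone in $y$, so this solution is $q(\theta;\varphi)$. By compactness, C1 and C3 hold after $r_0$ is reduced, and $\nabla_\theta q$ is Lipschitz in $\varphi$. The Hessians are uniformly positive definite, which gives C2. Inequality (7) then shows that the path is Lipschitz.

   For $p=3$, Corollary 1 gives $O(n^{-1/3})$ for one level and $O(n^{-2/7})$ for the whole interval. By continuity, regularity at one level extends to an interval around it. Thus the order that Song et al. (2023) obtain for one level is attainable for all nearby levels together, with no further assumption.

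2. *Arbitrary noise.* Let $Y(\theta)=a(\theta)X+b(\theta)$, where $a\ge0$ and $b$ are smooth on $\Re^d$ and $X$ has any distribution, with quantile function $q_X$. Then $q(\theta;\varphi)=a(\theta)q_X(\varphi)+b(\theta)$, so C1 holds on every compact interval of levels. If $a$ is affine and $b$ is strongly convex, C2 holds too. Theorem 1(a) then applies even when $X$ is discrete or singular.

   The fourth test problem of Song et al. (2023) has $a(\theta)=d^{-1}\sum_i(\theta_i-i/2)^2$, with $b-a$ constant and $X$ normal or Cauchy. Its output is deterministic at the optimum, so their condition A1 fails. Conditions C1–C3 hold on every compact interval of levels where $q_X>-1$.

3. *Integration over levels is needed without C3.* On the unit ball with $r_0=1$, let $Y(\theta)=\frac12\|\theta\|^2+(e_1^T\theta+2)X$, where $X\in\{0,1\}$ and $P(X=0)=\varphi\pm\epsilon$. Both problems satisfy C1–C2 at all levels, with constants independent of $\epsilon$. Their minimizers at level $\varphi$ are $0$ and $-e_1$. For fixed $n$ they become indistinguishable as $\epsilon\to0$. Every algorithm therefore has worst-case MAE at least $1/2$ at that level.

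## 5 CONCLUSIONS

For quantile objectives with $p\ge3$ bounded derivatives and quadratic growth, uniformly over an interval of levels, we have determined the minimax rate of the integrated MAE in fixed dimension. The rate is $n^{-(p-1)/(2p+D)}$ with $D=\min\{d,p/(p-1)\}$, and it requires no density. For regular problems $D$ is replaced by $1$. With three derivatives, $2/7$ is therefore the optimal exponent for an entire interval of levels, whereas one level admits $1/3$.

Our upper bounds concern QO-SLM and do not determine the exact rate of QO-TSP. QO-SLM stores samples and needs to know $p$. The constants and the budget threshold in our proof grow at least exponentially with $d$, so we claim no practical advantage over simultaneous perturbation in high dimensions. The sharp dependence on $d$ for convex objectives and the effect of common random numbers on path estimation are not settled here.

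## REFERENCES

Akhavan, A., E. Chzhen, M. Pontil, and A. B. Tsybakov. 2024. "Gradient-Free Optimization of Highly Smooth Functions: Improved Analysis and a New Algorithm". *Journal of Machine Learning Research* 25(370):1–50.

Belitser, E., S. Ghosal, and H. van Zanten. 2012. "Optimal Two-Stage Procedures for Estimating Location and Size of the Maximum of a Multivariate Regression Function". *Annals of Statistics* 40(6):2850–2876.

Conn, A. R., K. Scheinberg, and L. N. Vicente. 2009. *Introduction to Derivative-Free Optimization*. Philadelphia: SIAM.

Dong, Q., P. Grigas, and V. Gupta. 2024. "Beyond Discretization: Learning the Optimal Solution Path". *arXiv:2410.14885*.

Glaeser, G. 1963. "Racine carrée d'une fonction différentiable". *Annales de l'Institut Fourier* 13(2):203–210.

Guerre, E., and C. Sabbah. 2012. "Uniform Bias Study and Bahadur Representation for Local Polynomial Estimators of the Conditional Quantile Function". *Econometric Theory* 28(1):87–129.

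Hu, J., Y. Peng, G. Zhang, and Q. Zhang. 2022. "A Stochastic Approximation Method for Simulation-Based Quantile Optimization". *INFORMS Journal on Computing* 34(6):2889–2907.

Hu, J., M. Song, and M. C. Fu. 2025. "Quantile Optimization via Multiple-Timescale Local Search for Black-Box Functions". *Operations Research*. doi:10.1287/opre.2022.0534.

Jiang, J., B. Heidergott, J. Hu, and Y. Peng. 2025. "Stochastic Approximation Methods for Distortion Risk Measure Optimization". *arXiv:2510.04563*.

Kibzun, A. I., and E. Matveev. 2012. "Optimization of the Quantile Criterion for the Convex Loss Function by a Stochastic Quasi-Gradient Algorithm". *Annals of Operations Research* 200(1):183–198.

Massart, P. 1990. "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality". *Annals of Probability* 18(3):1269–1283.

Polyak, B. T., and A. B. Tsybakov. 1990. "Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization". *Problems of Information Transmission* 26(2):126–133.

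Sagan, H. 1994. *Space-Filling Curves*. New York: Springer.

Song, M., J. Hu, and M. C. Fu. 2023. "Simultaneous Perturbation-Based Stochastic Approximation for Quantile Optimization". In *Proceedings of the 2023 Winter Simulation Conference*. IEEE.

Torossian, L., A. Garivier, and V. Picheny. 2019. "X-Armed Bandits: Optimizing Quantiles, CVaR and Other Risks". In *Proceedings of the Asian Conference on Machine Learning*. *arXiv:1904.08205*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

Wang, Y., S. Balakrishnan, and A. Singh. 2018. "Optimization of Smooth Functions with Noisy Observations: Local Minimax Rates". In *Advances in Neural Information Processing Systems* 31.

Whitney, H. 1934. "Analytic Extensions of Differentiable Functions Defined in Closed Sets". *Transactions of the American Mathematical Society* 36(1):63–89.

Zhang, H., W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. 2026. "Sharp Minimax Rates for Highly Smooth Strongly Convex Zeroth-Order Optimization". *arXiv:2610.00276*.
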